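\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\dif}{\mathrm{d}}

\begin{document}
\title{\bf Sharp limits of robust second-order necessary conditions for singular stochastic optimal control with finitely many models and partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Under a monotonicity assumption, Jing obtained second-order necessary conditions with a common reference probability for singular stochastic optimal controls with model uncertainty. We determine how far these conditions extend when that assumption is dropped and the controls are adapted to an arbitrary subfiltration of the Brownian filtration. There are $N\ge2$ models, and the control region is compact and convex. If the set of priors is a polytope, one reference probability satisfies the integral condition outside at most $N-1$ histories, that is, decreasing families of atoms of the subfiltration. If the optimal control is also interior, $\lfloor (N-1)/2\rfloor$ histories suffice. For an interior optimal control and any compact convex set of priors, $N-2$ suffice. The pointwise condition holds outside the same histories, under Malliavin regularity if the diffusion is controlled. We construct examples attaining all three numbers, and show that in the remaining case there is no bound even for $N=3$. The main tool is an extension of Yuan's lemma to trees.
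\end{abstract}

\noindent{\bf AMS subject classifications}. 93E20, 49K35, 52A35

\medskip
\noindent{\bf Key Words}. Stochastic optimal control, Model uncertainty, Partial information, Second-order necessary conditions, Yuan's lemma

\section{Introduction}

The maximum principle selects candidates for optimality by maximizing a Hamiltonian. Along a singular control, the gradient and the Hessian of the generalized Hamiltonian in the control variable vanish, and one has to examine the second variation of the cost. For stochastic systems, Tang \cite{Tang} obtained a pointwise second-order condition when the diffusion is uncontrolled. Zhang and Zhang \cite{ZZ} treated controlled diffusions and convex control regions by Malliavin calculus; see \cite{FZZ} for more general constraints.

Hu and Wang \cite{HW} studied control problems in which the model is unknown; see also \cite{HWX}. In the version considered here, each parameter $\gamma\in\Gamma$ has a state equation and a cost,
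\begin{equation}\label{state}
\begin{aligned}
&\dif x_\gamma(t)=b_\gamma(t,x_\gamma(t),u(t))\dif t+\sigma_\gamma(t,x_\gamma(t),u(t))\dif W(t),\qquad x_\gamma(0)=x^0,\\
&\mathcal J(u;\gamma)=\E\Big[\int_0^Tf_\gamma(t,x_\gamma(t),u(t))\dif t+h_\gamma(x_\gamma(T))\Big].
\end{aligned}
\end{equation}
Given a set $\Lambda$ of priors on $\Gamma$, one minimizes
\begin{equation}\label{cost}
J(u)=\sup_{\lambda\in\Lambda}J(u;\lambda),\qquad J(u;\lambda)=\int_\Gamma\mathcal J(u;\gamma)\lambda(\dif\gamma).
\end{equation}

Jing \cite{Jing} studied singular optimal controls $\bar u$ of this problem. Let $\I(v;\lambda)$ be the second variation in the direction $v$ under a worst-case prior $\lambda$. In \cite[Theorem 3.9]{Jing}, the inequality $\I(v;\lambda)\ge0$ is stated with a prior depending on $v$. The pointwise condition \cite[Theorem 3.11]{Jing} rests on a prior that works for all $v$, called a common reference probability. It is obtained in \cite[Corollary 3.10]{Jing} under the monotonicity assumption (H5) of that paper. This assumption makes the second variation of every single model nonnegative, so it gives the inequality whether or not $\bar u$ is optimal. It is therefore natural to ask how much of a common reference probability follows from optimality alone.

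The objective of this paper is to answer that question for $N$ models and any information available to the controller. We let the controls be adapted to a subfiltration $\mathbb G=\{\G_t\}$ of the Brownian filtration. This covers full information, as in \cite{Jing}, as well as open-loop controls and delayed or quantized observations of the noise. A \emph{history} is a decreasing family of atoms of the $\sigma$-fields $\G_t$. It describes one record of observations for as long as that record has positive probability.

A common reference probability need not exist. We look instead for one that works outside as few histories as possible. The exact worst-case number of exceptional histories, over all subfiltrations and all problems satisfying (A1)--(A3) below, is as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & $\Lambda$ a polytope & $\Lambda$ compact and convex\\ \hline
$\bar u$ interior & $\lfloor (N-1)/2\rfloor$ & $N-2$\\
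$\bar u$ arbitrary & $N-1$ & unbounded if $N\ge3$
\end{tabular}
\end{center}
These numbers do not depend on the dimensions, the horizon or the number of atoms. For instance, suppose that there are three models, that all priors are allowed, and that $\bar u$ is interior. Then some reference probability works outside a single history, and this one exception can be unavoidable.

We close with some remarks on related work and on the method. Yuan's lemma \cite{Yuan} says that if the maximum of two quadratic forms is nonnegative, then so is some convex combination of them. It fails for three forms, and the extensions in \cite{Haeser,SX} restrict the linear span of the forms. For general families, index theory \cite{AL,Aru} provides a combination with a bounded number of negative directions. Our upper bound $N-2$ adapts that classical argument.

The two bounds for polytopes need a different proof. For one-sided variations there is no subspace on which to count an index, and for two-sided variations the index argument loses a factor of about two. We use the fact that variations supported on disjoint events do not interact, so that their signs can be changed independently. This leads to joins of connected complexes. Joins are a standard tool for the colorful Carath\'eodory theorem \cite{Bar}; see in particular B\'ar\'any and Karasev \cite{BK}, who treat connected sets and fiberwise joins. The additional difficulty here is that events at different times are nested, and nested variations do interact. Lemma \ref{tree} overcomes it. To our knowledge, that lemma and the table above are new.

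Section \ref{sec2} contains preliminaries, and Section \ref{sec3} states the results. The extremal examples are constructed in Section \ref{sec4}. The integral and pointwise conditions are proved in Sections \ref{sec5} and \ref{sec6}. The appendix records two facts from topology.

\subsection*{Notations}
The process $W$ is a one-dimensional Brownian motion on $[0,T]$, and $\mathbb F=\{\mathcal F_t\}$ is its augmented filtration. We fix a filtration $\mathbb G$ with $\G_t\subset\mathcal F_t$, where $\G_0$ contains the null sets. Relations between events hold up to null sets. The dimension of a convex set is that of its affine hull.

\section{Preliminaries}\label{sec2}

An \emph{atom} of $\G_t$ is a non-null event in $\G_t$ that cannot be split into two non-null events of $\G_t$. Let $s\le t$, and let $A$ be an atom of $\G_t$. Each event in $\G_s$ either contains $A$ or is disjoint from it. It follows that $A$ lies in a unique atom of $\G_s$, namely $\{\PP(A|\G_s)>0\}$.

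\begin{defi}
A \emph{history} is a decreasing family $\{A(t)\}_{t\in[0,T]}$ in which each $A(t)$ is an atom of $\G_t$ or is empty. The history \emph{leading to} an atom $A$ of $\G_{t_0}$ consists of the atoms containing $A$ for $t\le t_0$, and is empty for $t>t_0$.
\end{defi}

We write $\mathcal D$ for the Malliavin derivative. For $\xi\in\mathbb D^{1,2}$ and a square integrable $\mathbb F$-adapted process $z$, the Clark--Ocone formula \cite{Nua} gives
\begin{equation}\label{duality}
\E\Big\langle\xi,\int_0^Tz(s)\dif W(s)\Big\rangle=\E\int_0^T\langle\mathcal D_s\xi,z(s)\rangle\dif s.
\end{equation}
As in \cite{ZZ,Jing}, $\mathbb L^{1,2}_{2,\mathbb F}$ consists of the adapted $\varphi\in L^2(0,T;\mathbb D^{1,2})$ for which there is $\nabla\varphi\in L^2([0,T]\times\Omega)$ such that the functions
\begin{equation}\label{galpha}
g_\alpha(s)=\sup_{s<t<(s+\alpha)\wedge T}\E|\mathcal D_s\varphi(t)-\nabla\varphi(s)|^2
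\end{equation}
are measurable and a.e.\ finite, and $\int_0^Tg_\alpha(s)\dif s\to0$ as $\alpha\to0^+$.

\section{Formulation and main results}\label{sec3}

Let $\mathcal U$ be the set of $\mathbb G$-progressively measurable processes with values in $U\subset\R^m$. A control is optimal if it minimizes \eqref{cost} over $\mathcal U$. We assume the following.
\begin{description}
\item[(A1)] $U$ is nonempty, compact and convex.
\item[(A2)] $\Gamma$ has $N\ge2$ elements, and $\Lambda$ is a nonempty compact convex set of probability vectors $\lambda=(\lambda_\gamma)_{\gamma\in\Gamma}$.
\item[(A3)] For fixed $(x,u)\in\R^n\times U$, the coefficients $b_\gamma,\sigma_\gamma,f_\gamma$ are $\mathbb F$-progressively measurable and $h_\gamma$ is $\mathcal F_T$-measurable. All four are $C^2$ in $(x,u)$, with bounded Lipschitz second derivatives. Their values and first derivatives are bounded at $x=0$. The first derivatives of $b_\gamma,\sigma_\gamma$ are bounded everywhere. All bounds are uniform in $(t,\omega,u)$.
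\end{description}

Fix $\bar u\in\mathcal U$, with states $\bar x_\gamma$, and put
\[
\Lambda^{\bar u}=\{\lambda\in\Lambda:J(\bar u;\lambda)=J(\bar u)\},\qquad
\K=\{a(u-\bar u):a\ge0,\ u\in\mathcal U\}.
\]
The set $\Lambda^{\bar u}$ is nonempty, compact and convex, and $\K$ is a convex cone of bounded processes. Let $H_\gamma=\langle p,b_\gamma\rangle+\langle q,\sigma_\gamma\rangle-f_\gamma$ be the Hamiltonian. Below, derivatives are evaluated along $(\bar x_\gamma,\bar u)$ and $(p,q)=(P_{1,\gamma},Q_{1,\gamma})$. Omitting the index $\gamma$, the variational equation for $v\in\K$ and the adjoint equations are
\begin{align}
\dif y^v&=(\partial_xb\,y^v+\partial_ub\,v)\dif t+(\partial_x\sigma\,y^v+\partial_u\sigma\,v)\dif W,\label{var}\\
\dif P_1&=-(\partial_xb^\top P_1+\partial_x\sigma^\top Q_1-\partial_xf)\dif t+Q_1\dif W,\notag\\
\dif P_2&=-(\partial_xb^\top P_2+P_2\partial_xb+\partial_x\sigma^\top P_2\partial_x\sigma+\partial_x\sigma^\top Q_2+Q_2\partial_x\sigma+\partial_{xx}H)\dif t+Q_2\dif W,\notag
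\end{align}
with $y^v(0)=0$, $P_1(T)=-\partial_xh(\bar x(T))$ and $P_2(T)=-\partial_{xx}h(\bar x(T))$. The processes
\[
\bS=\partial_{xu}H+\partial_ub^\top P_2+\partial_u\sigma^\top Q_2+\partial_u\sigma^\top P_2\partial_x\sigma,\qquad
\mathbb T=\partial_{uu}H+\partial_u\sigma^\top P_2\partial_u\sigma
\]
belong to $L^2([0,T]\times\Omega)$. Define
\begin{gather*}
\mathfrak L(v;\lambda)=-\sum_\gamma\lambda_\gamma\E\int_0^T\langle\partial_uH_\gamma,v\rangle\dif t,\qquad
\mathfrak R(v;\lambda)=-\frac12\sum_\gamma\lambda_\gamma\E\int_0^T\langle\mathbb T_\gamma v,v\rangle\dif t,\\
\I(v;\lambda)=-\sum_\gamma\lambda_\gamma\E\int_0^T\langle\bS_\gamma y^v_\gamma,v\rangle\dif t.
\end{gather*}
By H\"older's inequality and the usual estimate for \eqref{var}, the quadratic form $\I(\cdot;\lambda)$ is continuous in the norm of $L^4([0,T]\times\Omega)$. Applying \cite[Proposition 3.2]{ZZ} to each of the $N$ models gives the following expansion.

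\begin{prop}[\cite{ZZ}]
Under \emph{(A1)--(A3)}, for each $v\in\K$ and uniformly in $\lambda\in\Lambda$,
\begin{equation}\label{expand}
J(\bar u+\varepsilon v;\lambda)=J(\bar u;\lambda)+\varepsilon\mathfrak L(v;\lambda)+\varepsilon^2(\mathfrak R+\I)(v;\lambda)+o(\varepsilon^2),\qquad\varepsilon\to0^+.
\end{equation}
\end{prop}

\begin{defi}\label{singular}
The control $\bar u$ is \emph{singular} if, for every $\lambda\in\Lambda^{\bar u}$ and a.e.\ $t$,
\[
\E\Big[\sum_\gamma\lambda_\gamma\partial_uH_\gamma(t)\,\Big|\,\G_t\Big]=0,\qquad
\E\Big[\sum_\gamma\lambda_\gamma\mathbb T_\gamma(t)\,\Big|\,\G_t\Big]=0.
\]
It is \emph{interior} if $\bar u(t,\omega)$ lies in the interior of $U$ for a.e.\ $(t,\omega)$.
\end{defi}

For $\mathbb G=\mathbb F$ this is the notion of singularity in \cite{Jing}. It implies that $\mathfrak L(v;\lambda)=\mathfrak R(v;\lambda)=0$ for $v\in\K$ and $\lambda\in\Lambda^{\bar u}$. Our first result is the integral condition.

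\begin{thm}\label{integral}
Let \emph{(A1)--(A3)} hold, let $\bar u$ be a singular optimal control, and put $d=\dim\Lambda^{\bar u}\le N-1$. Consider any of the following cases:
\begin{itemize}
\item[\emph{(i)}] $\Lambda$ is a polytope, and $k=d$;
\item[\emph{(ii)}] $\Lambda$ is a polytope, $\bar u$ is interior, and $k=\lfloor d/2\rfloor$;
\item[\emph{(iii)}] $\bar u$ is interior, and $k=N-2$.
\end{itemize}
Then there are $\lambda^*\in\Lambda^{\bar u}$ and histories $A_1(\cdot),\dots,A_k(\cdot)$ such that, with $B(t)=\bigcup_iA_i(t)$,
\begin{equation}\label{intcond}
\I(v;\lambda^*)\ge0\quad\text{for all }v\in\K\text{ with }v(t)=0\text{ on }B(t)\text{ for a.e. }t.
\end{equation}
\end{thm}

For the pointwise condition we add one assumption.
\begin{description}
\item[(A4)] Either $\partial_u\sigma_\gamma\equiv0$ for all $\gamma$, or $\bar u$ and all $\bS_\gamma$ are bounded elements of $\mathbb L^{1,2}_{2,\mathbb F}$.
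\end{description}
For $w\in U$, write $e=w-\bar u$ and set
\begin{equation}\label{Psi}
\Psi(\tau,w;\lambda)=\sum_\gamma\lambda_\gamma\E\Big[\big(\langle\bS_\gamma\partial_ub_\gamma e,e\rangle+\langle\nabla\bS_\gamma\partial_u\sigma_\gamma e,e\rangle-\langle\bS_\gamma\partial_u\sigma_\gamma e,\nabla\bar u\rangle\big)(\tau)\,\Big|\,\G_\tau\Big].
\end{equation}
The last two terms are omitted if $\partial_u\sigma_\gamma\equiv0$. We use the version of $\Psi$ that is a polynomial in $w$. For $\mathbb G=\mathbb F$, the inequality $\Psi\le0$ is the condition of \cite[Theorem 3.11]{Jing}.

\begin{thm}\label{pointwise}
Let \emph{(A1)--(A4)} hold. Suppose that $\lambda^*\in\Lambda$ and a finite union $B(\cdot)$ of histories satisfy \eqref{intcond}. Then, for a.e.\ $\tau\in[0,T]$,
\[
\max_{w\in U}\Psi(\tau,w;\lambda^*)\le0\qquad\text{a.s. on }\Omega\setminus B(\tau).
\]
\end{thm}

\begin{rem}
In the cases of Theorem \ref{integral}, $\PP(B(\tau))$ is at most $k$ times the largest mass of an atom of $\G_\tau$. In particular, if $\mathbb G=\mathbb F$, then $B(\tau)=\emptyset$ for $\tau>0$. In these cases the conditions of \cite{Jing} therefore hold without the monotonicity assumption.
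\end{rem}

The next theorem gives the lower bounds. It shows that the exceptional histories can even be prescribed.

\begin{thm}\label{sharp}
Let $\mathbb G$ be any subfiltration and $k\ge1$. For $1\le i\le k$, let $A_i$ be an atom of $\G_{t_i}$, where $0<t_i\le T$, and suppose that these atoms are pairwise disjoint. Let $B(\cdot)$ be the union of the histories leading to them. In each of the following cases there is a problem satisfying \emph{(A1)--(A4)} for which $\bar u\equiv0$ is a singular optimal control:
\begin{itemize}
\item[\emph{(i)}] $N=k+1$, and $\Lambda$ is the set of all priors;
\item[\emph{(ii)}] $N=2k+1$, $\Lambda$ is the set of all priors, and $\bar u$ is interior;
\item[\emph{(iii)}] $N=k+2$, and $\bar u$ is interior;
\item[\emph{(iv)}] $N=3$.
\end{itemize}
In each of these problems, for every $\lambda\in\Lambda^{\bar u}$ and a.e.\ $\tau$,
\begin{equation}\label{failure}
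\Big\{\max_{w\in U}\Psi(\tau,w;\lambda)>0\Big\}=B(\tau).
\end{equation}
\end{thm}

\begin{cor}\label{table}
The worst-case bounds $N-1$, $\lfloor(N-1)/2\rfloor$ and $N-2$ given by Theorem \ref{integral} cannot be lowered, for either the integral or the pointwise condition. If $N\ge3$ and neither the polytope assumption nor the interior assumption is made, there is no bound depending only on $N$. This remains true for deterministic coefficients that are smooth in $(x,u)$, with $\mathbb G$ generated by one quantized sample of $W$.
\end{cor}

\section{Extremal examples}\label{sec4}

\begin{proof}[The proof of Theorem \ref{sharp}]
Let $A_i(\cdot)$ be the history leading to $A_i$. Choose bounded $\mathcal F_T$-measurable weights $\zeta_i\ge0$ that vanish outside $A_i$ and satisfy $\E\zeta_i=1$, for instance $\zeta_i=1_{A_i}/\PP(A_i)$. All models have $f_\gamma=0$ and the same states,
\[
\dif x_i(t)=1_{[0,t_i)}(t)u(t)\dif t,\qquad x_i(0)=0,\qquad 0\le i\le k,
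\]
where $t_0=T$. For $i\ge1$, the variable $x_i(T)$ is $\G_{t_i}$-measurable, so it has a constant value $\xi_i\in\R^m$ on $A_i$. Hence $\E[\zeta_i\varphi(x_i(T))]=\varphi(\xi_i)$ for every continuous $\varphi$.

In each example, $\Gamma$ is the vertex set of a simplex in $\R^{N-1}$, and
\[
h_\gamma(x)=\ell_\gamma(x)+\sum_{i=1}^k\zeta_i\,q_{\gamma,i}(x_i).
\]
Here $\ell_\gamma$ is affine in $x$, each $q_{\gamma,i}$ is a quadratic form, and both are affine in $\gamma$. We identify a prior $\lambda$ with its barycenter $\mu=\sum_\gamma\lambda_\gamma\gamma$, so that $J(u;\lambda)=\E h_\mu(x(T))$.

At $\bar u\equiv0$ we have
\[
P_{1,\gamma}(t)=-\E[\partial_x\ell_\gamma|\mathcal F_t],\quad P_{2,\gamma}(t)=-\E[\partial_{xx}h_\gamma|\mathcal F_t],\quad \bS_\gamma=\partial_ub^\top P_{2,\gamma},\quad\mathbb T_\gamma=0.
\]
Since $\partial_uH_\gamma=\partial_ub^\top P_{1,\gamma}$, the control $\bar u$ is singular as soon as $\partial_x\ell_\mu=0$ for all $\mu\in\Lambda^{\bar u}$. For $\tau\le t_i$ we have $\E[\zeta_i|\G_\tau]=1_{A_i(\tau)}/\PP(A_i(\tau))$. Therefore
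\begin{equation}\label{Psiex}
\Psi(\tau,w;\lambda)=-2\sum_{i\ge1:\ \tau<t_i}\frac{1_{A_i(\tau)}}{\PP(A_i(\tau))}\,q_{\mu,i}(w).
\end{equation}
This vanishes outside $B(\tau)$.

\medskip
\textbf{Case (i).} Let $U=[0,1]^2$, and take a simplex in $\R^k$ containing $[-1,1]^k$. Put $\ell_\gamma=0$ and
\[
q_{\gamma,i}(w)=\gamma_i(w_1^2-w_2^2)-(w_1-w_2)^2.
\]
Both coordinates of each $\xi_i$ are nonnegative. Maximizing over $\mu\in[-1,1]^k$ gives
\[
J(u)\ge\sum_{i=1}^k\big(|\xi_{i,1}^2-\xi_{i,2}^2|-(\xi_{i,1}-\xi_{i,2})^2\big)\ge0=J(0).
\]
So $\bar u$ is optimal and singular. For every $\mu$ we have $q_{\mu,i}(1,0)+q_{\mu,i}(0,1)=-2$. By \eqref{Psiex}, for a.e.\ $\tau$ the values of $\Psi$ at $(1,0)$ and $(0,1)$ have a positive sum on $B(\tau)$. This proves \eqref{failure}.

\medskip
\textbf{Case (ii).} We place the classical planar counterexample to Yuan's lemma for three forms on each atom. Let $U=[-1,1]^2\subset\mathbb C$, and take a simplex in $\mathbb C^k=\R^{2k}$ containing the closed unit polydisc. Put $\ell_\gamma=0$ and
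\[
q_{\gamma,i}(w)=\mathrm{Re}(\gamma_iw^2)-|w|^2.
\]
Choosing $|\mu_i|=1$ with $\mu_i\xi_i^2=|\xi_i|^2$ gives $J(u)\ge0=J(0)$. Again $q_{\mu,i}(1,0)+q_{\mu,i}(0,1)=-2$, and we conclude as in Case (i).

\medskip
\textbf{Case (iii).} Let $U=[-1,1]$, and take a simplex in $\R^{k+1}$ containing
\[
\Lambda=\{(g,\eta)\in\R^k\times\R:\ |g|^2/8\le\eta\le2kT^2\}.
\]
Put $\ell_{(g,\eta)}(x)=\sum_{i=1}^k\zeta_ig_ix_i-\eta$ and $q_{\gamma,i}(w)=-w^2$. With $\xi=(\xi_1,\dots,\xi_k)$,
\[
J(u)=\max_{(g,\eta)\in\Lambda}\big(\langle g,\xi\rangle-\eta\big)-|\xi|^2=|\xi|^2,
\]
the maximum being attained at $(4\xi,2|\xi|^2)$. Hence $\bar u$ is optimal. It is singular because $\Lambda^{\bar u}=\{(0,0)\}$. Taking $w=1$ in \eqref{Psiex} gives \eqref{failure}.

\medskip
\textbf{Case (iv).} Let $U=[0,1]$, and take a triangle containing
\[
\Lambda=\{(g,\eta)\in\R^2:\ g^2/8\le\eta\le2T^2\}.
\]
Put $\ell_{(g,\eta)}(x)=gx_0-\eta$ and $q_{\gamma,i}(w)=-\PP(A_i)^2w^2$. Let $\xi_0=\E x_0(T)\in[0,T]$. Since $u\ge0$ and the $A_i$ are disjoint, $\xi_0\ge\sum_{i\ge1}\PP(A_i)\xi_i$, with nonnegative summands. Thus
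\[
J(u)=2\xi_0^2-\sum_{i=1}^k\PP(A_i)^2\xi_i^2\ge\xi_0^2\ge0=J(0).
\]
Again $\Lambda^{\bar u}=\{(0,0)\}$, and we conclude as in Case (iii).
\end{proof}

\begin{proof}[The proof of Corollary \ref{table}]
Partition $\R$ into intervals $I_1,\dots,I_k$ with nonempty interiors. Let $\G_t$ be trivial for $t<T/2$, and generated by the events $A_i=\{W(T/2)\in I_i\}$ for $t\ge T/2$. Apply Theorem \ref{sharp} with $t_i=T$. For every $\lambda\in\Lambda^{\bar u}$ and a.e.\ $\tau>T/2$, the pointwise condition fails on all $k$ atoms of $\G_\tau$. These cannot be covered by $k-1$ histories. By Theorem \ref{pointwise}, \eqref{intcond} cannot hold with $k-1$ histories either. To reach even $N$ in (ii), or $N>3$ in (iv), duplicate a model.

To make the coefficients deterministic, take $\zeta_i=\varphi_i(W(T/2))$, with $\varphi_i$ smooth and compactly supported in $I_i$. Add the state $\dif z=1_{[0,T/2)}\dif W$, $z(0)=0$, and replace $\zeta_i$ by $\varphi_i(z)$ in $h_\gamma$. Multiply $h_\gamma$ by a smooth compactly supported function of $x$ that equals $1$ near the bounded set of reachable values of $x$. Then (A3) holds. The costs, $\partial_uH_\gamma$, $\mathbb T_\gamma$ and \eqref{Psiex} are unchanged.
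\end{proof}

\begin{rem}
In Cases \emph{(iii)} and \emph{(iv)} the worst-case prior is unique, so it does not help to let the prior depend on the variation. The curvature of $\Lambda$ contributes a second-order term, an instance of Kawasaki's envelope-like effect \cite{Kaw}.

This term is also present when $\mathbb G=\mathbb F$. Case \emph{(iv)} with $k=0$ gives $J(\varepsilon v)=2\varepsilon^2(\E\int_0^Tv\,\dif t)^2$, although $\I\equiv0$. So the formula for $\lim\varepsilon^{-2}(J(\bar u+\varepsilon v)-J(\bar u))$ in the proof of \cite[Theorem 3.9]{Jing} can fail when $\Lambda$ is not a polytope, and we do not use it. This example does not contradict the statement of that theorem.
\end{rem}

\section{The proof of Theorem \ref{integral}}\label{sec5}

\subsection{Technical lemmas}
In this subsection, $\Delta$ is a compact convex set of dimension $d$, regarded as a subset of $\R^d$. We denote by $\mathcal A$ the space of affine functions on $\Delta$.

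\begin{lem}\label{fixed}
Let $\mu\mapsto r_\mu$ be continuous from $\Delta$ to $\mathcal A$, with $r_\mu(\mu)<0$ for all $\mu$. Then some $r_\mu$ is negative on all of $\Delta$.
\end{lem}
\begin{proof}
Send $\mu$ to the point of $\Delta$ nearest to $\mu+\operatorname{grad}r_\mu$. By Brouwer's theorem this map has a fixed point $\mu$. There $\langle\operatorname{grad}r_\mu,\lambda-\mu\rangle\le0$ for all $\lambda\in\Delta$, so $r_\mu(\lambda)\le r_\mu(\mu)<0$.
\end{proof}

Let $F$ be a finite rooted forest. Suppose that each node $a$ carries a cone $R_a\subset\mathcal A$, which contains $0$ and need not be convex, and a finite set $E_a\subset R_a$. Assume that
\begin{equation}\label{children}
\sum_{a'\text{ child of }a}R_{a'}\subset R_a .
\end{equation}
Let $R_F$ be the sum of the cones at the roots. Call $a$ \emph{negative at} $\lambda$ if $r(\lambda)<0$ for some $r\in E_a$. Let $\nu_F(\lambda)$ be the largest size of a set of nodes that are negative at $\lambda$, none of which descends from another. We also consider the following property.
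\begin{description}
\item[(C)] For each node $a$ and all $r,r'\in R_a$, there are two continuous paths from $r$ to $r'$ in $R_a$ such that, whenever $r(\lambda)<0$ and $r'(\lambda)<0$, one of the two paths consists of functions negative at $\lambda$.
\end{description}

\begin{lem}\label{tree}
Let $c=1$, or let $c=2$ and assume \emph{(C)}. If $c\,\nu_F(\lambda)\ge d+1$ for all $\lambda\in\Delta$, then some $r\in R_F$ is negative on all of $\Delta$.
\end{lem}

Step 1 below was suggested by the connectivity of the pure skeleta of independence complexes of chordal graphs \cite{FVT}. Step 2 is a selection argument in the manner of Michael \cite{Mic}.

\begin{proof}
\textbf{Step 1.} For every forest as above, with no assumption on $\nu_F$, we construct a finite simplicial complex $X$, a continuous map $\phi:X\to R_F$, and subcomplexes $X^1_\lambda\supset X^2_\lambda\supset\cdots$ for $\lambda\in\Delta$, such that:
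\begin{itemize}
\item[(P1)] $\phi(x)(\lambda)<0$ for all $x\in X_\lambda^1$;
\item[(P2)] $X^j_\lambda$ is $(cj-2)$-connected if $1\le j\le\nu_F(\lambda)$, and is empty if $j>\nu_F(\lambda)$;
\item[(P3)] for each $j$ and $\mu$, we have $X^j_\lambda\supset X^j_\mu$ for all $\lambda$ near $\mu$.
\end{itemize}
We use induction on the number of nodes. The empty forest gets the empty complex.

Suppose first that $F$ is a tree with root $a$. Removing $a$ leaves a forest $F'$, whose objects we mark with a prime. By \eqref{children}, $R_{F'}\subset R_a=R_F$. Form $Y$ from $X'$ by adding one isolated vertex for each $r\in E_a$, and extend $\phi'$ by sending this vertex to $r$. Let $Y_\lambda$ consist of $X'^1_\lambda$ and the new vertices with $r(\lambda)<0$.

If $c=1$, put $X=Y$ and $X^1_\lambda=Y_\lambda$. If $c=2$, form $X$ by attaching two new arcs between each pair of distinct vertices of $Y$, each arc consisting of two edges. Define $\phi$ on these arcs by the two paths in (C). Let $X^1_\lambda$ consist of $Y_\lambda$ and those arcs that have both ends in $Y_\lambda$ and on which $\phi(\cdot)(\lambda)<0$. In both cases put $X^j_\lambda=X'^j_\lambda$ for $j\ge2$.

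Property (P1) is clear. Property (P3) holds because the new vertices and arcs are finite in number, compact, and selected by strict inequalities. The complex $X^1_\lambda$ is nonempty exactly when $\nu_F(\lambda)\ge1$. If $c=2$, it is then connected by (C). For $j\ge2$, the conditions $\nu_F(\lambda)\ge j$ and $\nu_{F'}(\lambda)\ge j$ are equivalent. This gives (P2).

Suppose next that $F$ is the disjoint union of nonempty forests $F'$ and $F''$. Then $\nu_F=\nu_{F'}+\nu_{F''}$. Let $X$ be the join $X'*X''$, and put
\[
\phi\big((1-s)x'+sx''\big)=(1-s)\phi'(x')+s\phi''(x'')\in R_{F'}+R_{F''}=R_F .
\]
With the conventions $X'^0_\lambda=X'^1_\lambda$ and $X''^0_\lambda=X''^1_\lambda$, define
\[
X^j_\lambda=\bigcup_iZ_i,\qquad Z_i=X'^{\,i}_\lambda*X''^{\,j-i}_\lambda,
\]
where $i$ runs over the integers with $0\le i\le\nu_{F'}(\lambda)$ and $0\le j-i\le\nu_{F''}(\lambda)$. These complexes decrease in $j$ and satisfy (P1). They satisfy (P3) because $\nu_{F'}$ and $\nu_{F''}$ are lower semicontinuous.

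The range of $i$ is an interval of integers, and it is nonempty exactly when $j\le\nu_F(\lambda)$. By Lemma \ref{top}(a), each $Z_i$ is $(cj-2)$-connected. If $i$ and $i+1$ are both in the range, the nesting of the subcomplexes gives
\[
\Big(\bigcup_{l\le i}Z_l\Big)\cap Z_{i+1}=X'^{\,i+1}_\lambda*X''^{\,j-i}_\lambda .
\]
This intersection is $(c(j+1)-2)$-connected. Adding the $Z_i$ one at a time and using Lemma \ref{top}(b), we obtain (P2).

\medskip
\textbf{Step 2.} Put $j=\lceil(d+1)/c\rceil$ and $G(\lambda)=X^j_\lambda$. By the hypothesis and (P2), each $G(\lambda)$ is $(d-1)$-connected. We construct a continuous map $\varsigma:\Delta\to X$ with $\varsigma(\lambda)\in G(\lambda)$.

Set $\rho_0=1$. Given $\rho_i$, the sets
\[
\{\lambda\in\Delta:\ |\lambda-\mu|<\rho_i,\ G(\lambda)\supset G(\mu)\},\qquad\mu\in\Delta,
\]
form an open cover of $\Delta$ by (P3). Choose $\rho_{i+1}\in(0,\rho_i]$ so that each ball of radius $2\rho_{i+1}$ in $\Delta$ lies in one of these sets.

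Since $\Delta$ is homeomorphic to a $d$-simplex, it has a triangulation, possibly curved, whose simplices have diameter less than $\rho_{d+1}$. For each $i$-dimensional simplex $\theta$, fix $p_\theta\in\theta$ and choose $\mu_\theta\in\Delta$ with
\begin{equation}\label{center}
|\mu_\theta-p_\theta|<\rho_i,\qquad G(\lambda)\supset G(\mu_\theta)\ \text{ whenever }\ |\lambda-p_\theta|<2\rho_{i+1}.
\end{equation}
If $\theta'$ is a face of $\theta$ of dimension $i'<i$, then $|\mu_\theta-p_{\theta'}|<\rho_i+\rho_{d+1}\le2\rho_{i'+1}$. Hence $G(\mu_{\theta'})\subset G(\mu_\theta)$.

We now define $\varsigma$ on successive skeleta so that $\varsigma(\theta)\subset G(\mu_\theta)$. This is possible at vertices because $G(\mu_\theta)$ is nonempty. For $1\le i\le d$, the boundary of $\theta$ has already been mapped into the $(d-1)$-connected complex $G(\mu_\theta)$, so the map extends over $\theta$. By \eqref{center}, $\varsigma(\lambda)\in G(\lambda)$ for all $\lambda$.

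By (P1), Lemma \ref{fixed} applies to $r_\mu=\phi(\varsigma(\mu))\in R_F$. This completes the proof.
\end{proof}

The last lemma is a form of the classical index argument (cf.\ \cite{AL,Aru}). We include a short proof.

\begin{lem}\label{index}
Let $q_\lambda$, $\lambda\in\Delta$, be quadratic forms on a Euclidean space $V$ that depend affinely on $\lambda$. If each has at least $d+1$ negative eigenvalues, then some $v\in V$ satisfies $q_\lambda(v)<0$ for all $\lambda$.
\end{lem}
\begin{proof}
Let $M(\lambda)\ge0$ be the negative part of the matrix of $q_\lambda$. It is Lipschitz in $\lambda$, and $q_\lambda$ is negative definite on its range. By compactness, the $d+1$ largest eigenvalues of $M(\lambda)$ are bounded away from zero. Hence the set $\{z:|z|\le1,\ |M(\lambda)z|\le\varepsilon\}$ has volume $O(\varepsilon^{d+1})$, uniformly in $\lambda$.

Cover $\Delta$ by $O(\varepsilon^{-d})$ balls of radius $\varepsilon$. It follows that the vectors in the unit ball that are annihilated by some $M(\lambda)$ form a set of volume $O(\varepsilon)$, and so a null set. Choose $z$ in the unit ball outside this set, and apply Lemma \ref{fixed} to $r_\mu(\lambda)=q_\lambda(M(\mu)z)$.
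\end{proof}

\subsection{The proof of Theorem \ref{integral}}

\begin{proof}
Write $\Delta=\Lambda^{\bar u}$. Step 1 is the only place where optimality is used. Step 2 defines a count $\nu(\lambda)$ of disjoint violations. Steps 3 and 4 find $\lambda^*$ with $\nu(\lambda^*)\le k$, and Step 5 produces the histories.

\medskip
\textbf{Step 1.} Put $\delta(\lambda)=J(\bar u)-J(\bar u;\lambda)$. This affine function is nonnegative on $\Lambda$ and vanishes exactly on $\Delta$. Suppose that $v\in\K$ satisfies
\begin{equation}\label{dominated}
\mathfrak L(v;\cdot)\le\kappa\,\delta\quad\text{on }\Lambda,\ \text{ for some }\kappa\in\R.
\end{equation}
We claim that
\begin{equation}\label{maxcond}
\max_{\lambda\in\Delta}\I(v;\lambda)\ge0.
\end{equation}
Otherwise, by singularity and compactness, there is $\eta>0$ such that each $\lambda\in\Lambda$ satisfies $(\mathfrak R+\I)(v;\lambda)\le-\eta$ or $\delta(\lambda)\ge\eta$. By \eqref{expand},
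\[
J(\bar u+\varepsilon v;\lambda)-J(\bar u)\le-(1-\varepsilon\kappa)\delta(\lambda)+\varepsilon^2(\mathfrak R+\I)(v;\lambda)+o(\varepsilon^2).
\]
For small $\varepsilon$, the right side is at most $-\eta\varepsilon^2/2$ on all of $\Lambda$. This contradicts optimality.

If $\Lambda$ is a polytope, every $v\in\K$ satisfies \eqref{dominated}. Indeed, it suffices to check the finitely many vertices, and $\mathfrak L(v;\cdot)$ vanishes wherever $\delta$ does. Every $v\in\K$ also satisfies \eqref{dominated} if $\Delta=\Lambda$.

\medskip
\textbf{Step 2.} The cone $\K$ is stable under multiplication by indicators of $\mathbb G$-progressive sets. So is the linear space $\K_0=\K\cap(-\K)$. A \emph{cell} is a pair $(t,A)$ with $A\in\G_t$. Put
\[
\K(t,A)=\{v\in\K:\ v=1_{(t,T]}1_Av\}.
\]
If $v\in\K$ vanishes on $[0,t]$ and $A\in\G_t$, uniqueness for \eqref{var} gives
\begin{equation}\label{local}
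y_\gamma^{1_Av}=1_Ay_\gamma^v.
\end{equation}
Consequently, if $v_i\in\K(s_i,C_i)$ and the events $C_i$ are pairwise disjoint, then
\begin{equation}\label{additive}
\I\Big(\sum_iv_i;\lambda\Big)=\sum_i\I(v_i;\lambda).
\end{equation}

Call $(t,A)$ \emph{negative at} $\lambda$ if $\I(v;\lambda)<0$ for some $v\in\K(t,A)$, and call such a $v$ a \emph{witness}. Let $\nu(\lambda)\le\infty$ be the supremum of the number of cells that are negative at $\lambda$ and have pairwise disjoint events.

If $\bar u$ is interior, witnesses can be chosen in $\K_0$. Indeed, the processes $v1_{\{\operatorname{dist}(\bar u,\R^m\setminus U)>1/l\}}$ belong to $\K_0\cap\K(t,A)$ and converge to $v$ in $L^4$ as $l\to\infty$.

\medskip
\textbf{Step 3.} Assume that every $v\in\K$ satisfies \eqref{dominated}. Take $(c,\mathcal C)=(1,\K)$, or, if $\bar u$ is interior, $(c,\mathcal C)=(2,\K_0)$. We show that $c\,\nu(\lambda^*)\le d$ for some $\lambda^*\in\Delta$.

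Suppose not, and put $j=\lceil(d+1)/c\rceil$. Then $\nu\ge j$ on $\Delta$. A witness at $\lambda$ remains a witness near $\lambda$. By compactness, there is a finite list of triples $(t,A,v)$, with $v\in\mathcal C\cap\K(t,A)$, having the following property: for each $\lambda\in\Delta$, some $j$ of them have pairwise disjoint events and satisfy $\I(v;\lambda)<0$.

Let $s_1<\dots<s_p$ be the times in the list. Let $\mathcal P_l\subset\G_{s_l}$ be the partition of $\Omega$ into non-null events generated by the listed events with times at most $s_l$. Form the forest $F$ with nodes $(s_l,C)$, $C\in\mathcal P_l$. The children of $(s_l,C)$ are the nodes $(s_{l+1},C')$ with $C'\subset C$. Put
\begin{align*}
R_{(s,C)}&=\{\I(v;\cdot):\ v\in\mathcal C\cap\K(s,C)\},\\
E_{(s,C)}&=\{\I(1_Cv;\cdot):\ (s,A,v)\text{ is in the list}\}.
\end{align*}

By \eqref{additive}, condition \eqref{children} holds, and each element of $R_F$ has the form $\I(v;\cdot)$ with $v\in\mathcal C$. If a listed triple $(s,A,v)$ has $\I(v;\lambda)<0$, then \eqref{additive} shows that some node $(s,C)$ with $C\subset A$ is negative at $\lambda$. Nodes with disjoint events do not descend from one another. Hence $\nu_F\ge j$ on $\Delta$.

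For $c=2$ we check (C). The set $\K_0\cap\K(s,C)$ is a linear space. For $v,v'$ in it, consider the two paths
\[
\theta\mapsto\I\big((1-\theta)v\pm\theta v';\cdot\big),\qquad0\le\theta\le1.
\]
Both run from $\I(v;\cdot)$ to $\I(v';\cdot)$. At a given $\lambda$, the cross term is nonpositive for one choice of sign. If both endpoints are negative at $\lambda$, so is that whole path.

Lemma \ref{tree} now gives $v\in\K$ with $\I(v;\cdot)<0$ on $\Delta$, contradicting \eqref{maxcond}. Thus in cases (i) and (ii) there is $\lambda^*\in\Delta$ with $\nu(\lambda^*)\le k$.

\medskip
\textbf{Step 4.} Consider case (iii). If $\Delta=\Lambda$, Step 3 gives $\nu(\lambda^*)\le\lfloor(N-1)/2\rfloor\le N-2$.

Otherwise $\delta\ne0$. The affine functions on $\Lambda$ that vanish on $\Delta$ form a space of dimension at most $N-1-d$. This space contains $\delta$ and every $\mathfrak L(v;\cdot)$. Hence
\[
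\K_1=\{v\in\K_0:\ \mathfrak L(v;\cdot)\in\R\delta\}
\]
has codimension at most $N-2-d$ in $\K_0$, and its elements satisfy \eqref{dominated}.

Suppose that $\nu\ge N-1$ on $\Delta$. By \eqref{additive}, each $\I(\cdot;\lambda)$, $\lambda\in\Delta$, is negative definite on an $(N-1)$-dimensional subspace of $\K_0$ spanned by witnesses. It is therefore negative definite on a $(d+1)$-dimensional subspace of $\K_1$. By compactness, finitely many such subspaces serve for all $\lambda\in\Delta$. Lemma \ref{index}, applied to their sum, contradicts \eqref{maxcond}. So $\nu(\lambda^*)\le N-2$ for some $\lambda^*\in\Delta$.

\medskip
\textbf{Step 5.} Fix $\lambda^*\in\Delta$ with $\nu(\lambda^*)\le k$. From now on, negative means negative at $\lambda^*$. Call an atom $A$ of $\G_t$ negative if the cell $(t,A)$ is. Let $B(t)$ be the union of the negative atoms of $\G_t$. There are at most $k$ of them.

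We first show that $B(\cdot)$ is a union of $k$ histories. Choose a largest family of pairwise disjoint negative atoms $C_i\in\G_{s_i}$, at any times $s_i$. It has at most $k$ members, and every negative atom meets one of them. At each time $t$, at most one negative atom meets $C_i$. For $t\le s_i$, this is because such an atom contains $C_i$. For $t>s_i$, two such atoms would lie in $C_i$ and could replace it, giving a larger family.

Let $A_i(t)$ be this negative atom, or $\emptyset$ if there is none. If $A_i(t)\ne\emptyset$ and $s\le t$, the atom of $\G_s$ containing $A_i(t)$ is negative, with the same witness, and it meets $C_i$. So it equals $A_i(s)$. Thus each $A_i(\cdot)$ is a history, and $B(t)=\bigcup_iA_i(t)$. We add empty histories if there are fewer than $k$.

Next we show that
\begin{equation}\label{after}
\I(v;\lambda^*)\ge0\qquad\text{for all }t\text{ and all }v\in\K(t,\Omega\setminus B(t)).
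\end{equation}
Put $Z=-\sum_\gamma\lambda^*_\gamma\int_0^T\langle\bS_\gamma y_\gamma^v,v\rangle\dif s$ and $D=\{\E[Z|\G_t]<0\}$. By \eqref{local}, $\I(1_Av;\lambda^*)=\E[1_AZ]$ for $A\in\G_t$. So $(t,A)$ is negative for every non-null $A\in\G_t$ contained in $D$. Hence $D$ cannot be split into $k+1$ non-null events of $\G_t$. It is therefore a finite union of atoms, all negative, and $D\subset B(t)$. But $Z=0$ on $B(t)$, so $D$ is null. This proves \eqref{after}.

Finally, let $v\in\K$ vanish on $B(t)$ for a.e.\ $t$. For $l\ge1$, put $\tau_i=iT/l$ and
\[
D_0=\Omega\setminus B(0),\qquad D_i=B(\tau_{i-1})\setminus B(\tau_i),\qquad v^l=\sum_{i=0}^{l-1}1_{(\tau_i,T]}1_{D_i}v .
\]
The events $D_i\in\G_{\tau_i}$ are disjoint, so \eqref{additive} and \eqref{after} give $\I(v^l;\lambda^*)\ge0$. For a.e.\ $t\in(\tau_i,\tau_{i+1}]$, the difference $v(t)-v^l(t)=1_{B(\tau_i)}v(t)$ vanishes outside $D_{i+1}$. Hence
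\[
\E\int_0^T|v-v^l|^4\dif t\le\|v\|_\infty^4\,T/l.
\]
Letting $l\to\infty$ proves \eqref{intcond}.
\end{proof}

\section{The proof of Theorem \ref{pointwise}}\label{sec6}

We follow the needle variation method of Zhang and Zhang \cite{ZZ}, which is also used in \cite{Jing}. We arrange it so that the null set of times does not depend on the event carrying the needle.

\subsection{A technical lemma}
For random variables $\Phi(s,t)$ and $\Phi_0\in L^2(\Omega)$, write $\Phi\to_\tau\Phi_0$ if
\[
\lim_{\alpha\to0^+}\frac1{\alpha^2}\int_\tau^{\tau+\alpha}\!\!\int_\tau^t\E|\Phi(s,t)-\Phi_0|^2\dif s\,\dif t=0 .
\]

\begin{lem}\label{trace}
\emph{(a)} If $\varphi\in L^2([0,T]\times\Omega)$, then $\varphi(s)\to_\tau\varphi(\tau)$ and $\varphi(t)\to_\tau\varphi(\tau)$ for a.e.\ $\tau$.

\emph{(b)} If $\varphi\in\mathbb L^{1,2}_{2,\mathbb F}$, then $\mathcal D_s\varphi(t)\to_\tau\nabla\varphi(\tau)$ for a.e.\ $\tau$.

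\emph{(c)} If $\Phi\to_\tau\Phi_0$ and $\Theta\to_\tau\Theta_0$, with $\Theta$ and $\Theta_0$ uniformly bounded, then $\Theta\Phi\to_\tau\Theta_0\Phi_0$.
\end{lem}
\begin{proof}
Part (a) is Lebesgue's differentiation theorem in $L^2(0,T;L^2(\Omega))$.

For (b), the functions $g_{1/l}$ in \eqref{galpha} are integrable for large $l$ and decrease to zero a.e. At a common Lebesgue point $\tau$ of these functions,
\[
\limsup_{\alpha\to0^+}\frac1{\alpha^2}\int_\tau^{\tau+\alpha}\!\!\int_\tau^t\E|\mathcal D_s\varphi(t)-\nabla\varphi(s)|^2\dif s\,\dif t\le g_{1/l}(\tau).
\]
Let $l\to\infty$, and apply (a) to $\nabla\varphi$.

For (c), write $\Theta\Phi-\Theta_0\Phi_0=\Theta(\Phi-\Phi_0)+(\Theta-\Theta_0)\Phi_0$. In the last term, approximate $\Phi_0$ in $L^2$ by bounded variables.
\end{proof}

\subsection{The proof of Theorem \ref{pointwise}}
\begin{proof}
Fix $w\in U$, and put $e=w-\bar u$ and $\psi_\gamma=\bS_\gamma^\top e$. For $\tau<T$, let $y_\gamma$ solve \eqref{var} with $v=1_{(\tau,T]}e$. Take $A\in\G_\tau$ disjoint from $B(\tau)$. Since $B(\cdot)$ decreases, \eqref{intcond} applies to $1_A1_{(\tau,\tau+\alpha]}e$. Together with \eqref{local}, it gives
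\begin{equation}\label{needle}
\sum_\gamma\lambda_\gamma^*\int_\tau^{\tau+\alpha}\E\big[1_A\langle\psi_\gamma(t),y_\gamma(t)\rangle\big]\dif t\le0.
\end{equation}

Assume first the second alternative in (A4), and omit the index $\gamma$. Both factors of $\psi(t)$ are bounded elements of $\mathbb D^{1,2}$, so
\[
\mathcal D_s\psi(t)=\mathcal D_s\bS(t)^\top e(t)-\bS(t)^\top\mathcal D_s\bar u(t).
\]
By \eqref{var} and \eqref{duality},
\begin{align*}
\E\big[1_A\langle\psi(t),y(t)\rangle\big]
={}&\int_\tau^t\E\big[1_A\langle\psi(t),(\partial_xb\,y+\partial_ub\,e)(s)\rangle\big]\dif s\\
&+\int_\tau^t\E\big[1_A\langle\mathcal D_s\psi(t),(\partial_x\sigma\,y+\partial_u\sigma\,e)(s)\rangle\big]\dif s.
\end{align*}
We have $\E|y(s)|^2=O(s-\tau)$. By Lemma \ref{trace}, for $\tau$ outside a null set that does not depend on $A$,
\begin{align*}
\psi(t)&\to_\tau\psi(\tau),&(\partial_xb\,y+\partial_ub\,e)(s)&\to_\tau(\partial_ub\,e)(\tau),\\
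\mathcal D_s\psi(t)&\to_\tau(\nabla\bS^\top e-\bS^\top\nabla\bar u)(\tau),&(\partial_x\sigma\,y+\partial_u\sigma\,e)(s)&\to_\tau(\partial_u\sigma\,e)(\tau).
\end{align*}
Divide \eqref{needle} by $\alpha^2$ and let $\alpha\to0^+$. The Cauchy--Schwarz inequality justifies passing to the limit, and we obtain
\begin{equation}\label{limit}
\tfrac12\E\big[1_A\Psi(\tau,w;\lambda^*)\big]\le0.
\end{equation}

If instead $\partial_u\sigma\equiv0$, then $\E|y(s)|^2=O((s-\tau)^2)$. So $\int_\tau^t\partial_x\sigma\,y\,\dif W$ has $L^2$ norm $O(\alpha^{3/2})$ for $t\le\tau+\alpha$. At Lebesgue points of $\E|\psi|^2$, this stochastic integral contributes $O(\alpha^{5/2})$ to \eqref{needle}. The drift term is treated as before, and \eqref{limit} follows again.

Since $A$ is arbitrary, for a.e.\ $\tau$ we have $\Psi(\tau,w;\lambda^*)\le0$ a.s.\ outside $B(\tau)$. Let $w$ range over a countable dense subset of $U$, and use the continuity of $\Psi$ in $w$. This completes the proof.
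\end{proof}

\appendix
\section{Technical lemmas}
We identify a simplicial complex with its geometric realization. For $p\ge-1$, a complex is \emph{$p$-connected} if it is nonempty and every continuous map into it from a sphere of dimension at most $p$ extends to the ball. Every complex, including the empty one, is called $(-2)$-connected. The join of $X$ with the empty complex is $X$. The following facts are standard; see \cite{Bjo} and \cite[Section 4.4]{Mat}.

\begin{lem}\label{top}
\emph{(a)} For $p,q\ge-2$, the join of a $p$-connected and a $q$-connected finite complex is $(p+q+2)$-connected.

\emph{(b)} For $p\ge-1$, the union of two $p$-connected subcomplexes with $(p-1)$-connected intersection is $p$-connected.
\end{lem}

\end{document}
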